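# Sharp Logarithmic Bounds for Boolean Quadratic Maximization and the Gain of a Maximum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum of $x^{\top}Ax$ over $x\in\{-1,1\}^n$, where $A$ has zero diagonal. This is the amount by which a maximum cut exceeds half the total weight, when weights of either sign are allowed. We prove that the worst-case ratio between level $t$ of the Lasserre hierarchy and the optimum is $(1+o(1))\ln(n/t)$ as $n/t\to\infty$, uniformly in $t$. For nonnegative weights and small $\eta$, we construct graphs on which level $\eta^4n$ has value at least $\frac12+\eta$, while no cut exceeds $\frac12+(1+o(1))\eta/(2\ln(1/\eta))$ of the total weight. As $\eta\to0$, this matches the guarantee of the basic semidefinite relaxation. Finally, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm estimates the signed problem within a factor $(1-\epsilon)\ln n$, so the basic relaxation is optimal including its leading constant. We do not determine whether relaxations of subexponential size can improve the ratio $.878$ for the total weight of the cut.

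## 1. Introduction

In a graph with $n$ vertices and edge weights $w_{ij}$, the cut described by $x\in\{-1,1\}^n$ has weight $\frac12\sum_{i<j}w_{ij}(1-x_ix_j)$. A random cut collects half the total weight on average, and the excess over this amount is called the *gain*. When the weights are arbitrary reals, maximizing the gain is the integer quadratic program

$$
(Q)\qquad Z(A)=\operatorname{Max}\ x^{\top}Ax\quad\text{subject to: } x\in\{-1,1\}^n,
$$

where $A$ is any symmetric matrix with zero diagonal.

Goemans and Williamson [1995] proved that a semidefinite relaxation approximates the maximum cut within $.878$ when the weights are nonnegative. They were motivated by the hierarchy of Lovász and Schrijver [1991], and they asked whether further constraints would improve the worst-case bound. Improving their constant is now known to be NP-hard [OpenAI 2026a], and the Unique Games Conjecture has been proved [OpenAI 2026b]. These results do not say how fast a hierarchy improves as its level approaches $n$. Indeed, unique games are solved by subexponential algorithms [Arora et al. 2015; Barak et al. 2011]. We answer this question for the gain and the hierarchy of Lasserre [2001].

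The basic relaxation of $(Q)$ has ratio $O(\log n)$ [Nemirovski et al. 1999; Megretski 2001; Charikar and Wirth 2004], and Alon et al. [2006] showed that this order is attained. For level $t$ of the Sherali–Adams linear hierarchy the ratio is $\Theta(n/t)$ [Hopkins et al. 2020]. Assuming that NP has no quasi-polynomial algorithms, Arora et al. [2005] ruled out a factor $(\log n)^{\gamma}$ for some $\gamma>0$. Khot and Safra [2013] raised this to $(\log n)^{1/6-o(1)}$, the strongest such bound we know of.

For nonnegative weights of total $1$, suppose that the basic relaxation has value $\frac12+\eta$. Khot and O'Donnell [2009] showed that the true gain can be $O(\eta/\log(1/\eta))$. O'Donnell and Wu [2008] found the asymptotically exact value $\eta/(2\ln(1/\eta))$. Both papers give matching reductions from unique games.

We prove three results.

1. The worst-case ratio of level $t$ of the Lasserre hierarchy for $(Q)$ is $(1+o(1))\ln(n/t)$ as $n/t\to\infty$ (Theorems 3.1 and 4.1). For example, level $\sqrt n$ improves on the basic relaxation by a factor tending to $2$. We know of no earlier determination of the leading constant even for $t=1$.
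2. For nonnegative weights and $\eta\to0$, the bound of O'Donnell and Wu remains asymptotically exact at level $\eta^4n$ (Theorem 5.1.1).
3. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, the threshold for estimating $Z(A)$ in polynomial time is $(1+o(1))\ln n$ (Theorems 3.1 and 5.2.1). The threshold and the assumption are the same as in Feige's [1998] theorem on set cover.

The upper bound begins with conditioning, as in Barak et al. [2011] and Raghavendra and Tan [2012]. Manurangsi and Trevisan [2018] used conditioning to trade time for accuracy in other cut problems. The usual next step would be to truncate a Gaussian vector, which gives the leading constant $2$. We obtain the constant $1$ by reweighting the Gaussian before truncating it.

For the lower bounds we use quadratic forms that reward length and penalize distance from a subspace, following Arora et al. [2005] and Khot and O'Donnell [2009]. We replace the long code by an explicit family of about $e^{T^2/2}$ sign vectors, which suffices to produce a ratio of $T^2$. We then supply two subspaces whose size is negligible beside this family. One comes from random linear constraints, and the other from tensor powers of a 3SAT instance.

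Section 2 defines the relaxations. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats nonnegative weights and general polynomial-time algorithms, and Section 6 lists open problems.

## 2. The Relaxations

A *functional of level $t$* is a linear map $\tilde E$ on the real functions of degree at most $2t$ on $\{-1,1\}^n$, such that $\tilde E[1]=1$ and $\tilde E[p^2]\ge0$ whenever $\deg p\le t$. Level $t$ of the Lasserre hierarchy is

$$
(P_t)\qquad Z_t(A)=\operatorname{Max}\ \tilde E[x^{\top}Ax]\quad\text{subject to: } \tilde E \text{ is a functional of level } t.
$$

The program $(P_1)$ is the basic semidefinite relaxation. We use three standard facts.

* Since $x^{\top}Ax$ is multilinear, $Z(A)$ is also its maximum over $[-1,1]^n$. Also $Z(A)>0$ if $A\ne0$.
* On any $t$ variables, a functional of level $t$ is an actual expectation, because the indicator of an assignment is its own square. Thus $(P_t)$ includes every valid inequality on $t$ variables.
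* If new variables are $\pm1$-valued functions of degree at most $R$ in the old ones, then a functional of level $Rt$ in the old variables induces one of level $t$ in the new variables.

We write $\langle A,X\rangle=\sum_{i,j}A_{ij}X_{ij}$. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\operatorname{avg}$ denotes a uniform average.

## 3. Analysis of the Relaxations

**THEOREM 3.1.** *If $t\ge1$ and $n/t\ge8$, then every symmetric $n\times n$ matrix $A$ with zero diagonal satisfies*

$$
Z_t(A)\le\bigl(\ln(n/t)+4\ln\ln(n/t)+O(1)\bigr)\,Z(A).
$$

Write $Z=Z(A)$. For $T>0$, let $\phi_T(s)$ be the point of $[-T,T]$ nearest to $s$, and apply $\phi_T$ to vectors coordinatewise. The theorem rests on three lemmas.

**LEMMA 3.2.** *Let $\tilde E$ have level $t\le n$, and put $X=\tilde E[xx^{\top}]$. Then $X=E[\mu\mu^{\top}]+C$, where $\mu$ is a random point of $[-1,1]^n$, $\ 0\preceq C\preceq(2n/t)I$, and $C_{ii}\le1$ for all $i$.*

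**LEMMA 3.3.** *Let $\delta>0$ and $b\ge1$. If $0\preceq Y\preceq\delta bI$ and $Y_{ii}\le\delta$ for all $i$, then $\langle A,Y\rangle\le3\delta\ln(8b)\,Z$.*

**LEMMA 3.4.** *Let $C$ be positive definite, with $C\preceq BI$ and $C_{ii}\le1$ for all $i$. Let $T,\lambda>0$, and put $p=\exp(-T^2/2)$. Draw $g\in\mathbb R^n$ with density proportional to*

$$
\exp\Bigl(-\tfrac12\,g^{\top}C^{-1}g-\tfrac\lambda2\,\|g-\phi_T(g)\|_2^2\Bigr),
$$

*and put $h=g-\phi_T(g)$. Then $\Sigma=E[gg^{\top}]$ and $H=E[hh^{\top}]$ satisfy*

$$
0\preceq C-\Sigma\preceq\lambda pB\,C,\qquad H\preceq(p/\lambda)I.
$$

**PROOF OF THEOREM 3.1.** Put $B=2n/t$ and apply Lemma 3.2 to an optimal functional. This gives $Z_t(A)\le Z+\langle A,C\rangle$. In bounding $\langle A,C\rangle$ we may assume that $C$ is positive definite, by passing to $(1-\kappa)C+\kappa I$ and letting $\kappa\to0$.

Apply Lemma 3.4 with $\lambda=B^{-1/2}$ and $T^2=\ln B+4\ln\ln B$. Setting $\alpha=1/\ln B$, we have $\lambda pB=p/\lambda=\alpha^2$. For $u=\alpha^{1/2}g+\alpha^{-1/2}h$, expansion gives

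$$
(1+\alpha)\,g^{\top}Ag=(g-h)^{\top}A(g-h)-(1+\alpha^{-1})\,h^{\top}Ah+u^{\top}Au. \tag{1}
$$

We bound the expectation of each term on the right.

The first term is at most $T^2Z$, because $g-h\in[-T,T]^n$.

For the second, $A$ has zero diagonal and $0\preceq\alpha^2I-H\preceq\alpha^2I$. By Lemma 3.3,

$$
-\langle A,H\rangle=\langle A,\alpha^2I-H\rangle\le3\alpha^2\ln8\cdot Z.
$$

For the third,

$$
E[uu^{\top}]\preceq2\alpha\Sigma+2\alpha^{-1}H\preceq2\alpha(C+I).
$$

Lemma 3.3 with $\delta=4\alpha$ and $b=B$ bounds its contribution by $12\alpha\ln(8B)Z$.

Thus (1) yields $\langle A,\Sigma\rangle\le(T^2+O(1))Z$. Finally, $0\preceq C-\Sigma\preceq\alpha^2C$, so Lemma 3.3 gives $\langle A,C-\Sigma\rangle\le3\alpha^2\ln(8B)Z$. Adding these bounds proves the theorem. □

**PROOF OF LEMMA 3.2.** For $t=1$, take $\mu=0$ and use $\operatorname{tr}X=n$. Otherwise let $S$ be a uniformly random set of $s=t-1$ coordinates.

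For an assignment $\sigma$ to $S$, let $1_\sigma$ be its indicator and put $\pi(\sigma)=\tilde E[1_\sigma]$. Each function $1_\sigma(1\pm x_i)/2$ is its own square and has degree at most $t$. Hence $\tilde E[x\,1_\sigma]=\pi(\sigma)\mu(\sigma)$ for some $\mu(\sigma)\in[-1,1]^n$. Define

$$
C_S=X-\sum_\sigma\pi(\sigma)\mu(\sigma)\mu(\sigma)^{\top}.
$$

For every $u\in\mathbb R^n$ and every function $f$ of $x_S$,

$$
\tilde E\bigl[(u\cdot x-f(x_S))^2\bigr]=u^{\top}C_Su+\sum_\sigma\pi(\sigma)\bigl(u\cdot\mu(\sigma)-f(\sigma)\bigr)^2 .
$$

The choice $f=u\cdot\mu$ shows that $C_S\succeq0$.

Next choose $f=(n/s)\sum_{i\in S}u_ix_i$. Then $u\cdot x-f=\sum_i\xi_iu_ix_i$, where $\xi_i=1-(n/s)1_{i\in S}$. With $\nu=n/s-1$, we have $E\xi_i^2=\nu$ and $E\xi_i\xi_j=-\nu/(n-1)$ for $i\ne j$. Therefore $C=E_S[C_S]$ satisfies

$$
u^{\top}Cu\le\frac{\nu}{n-1}\bigl(n\|u\|_2^2-u^{\top}Xu\bigr)\le\frac ns\|u\|_2^2\le\frac{2n}{t}\|u\|_2^2 .
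$$

Also $C_{ii}\le X_{ii}=1$. □

**PROOF OF LEMMA 3.3.** By scaling, assume $\delta=1$. Raise the diagonal entries of $Y$ to $1$, and let $g$ be a centered Gaussian vector with the resulting covariance.

Write $\phi_T(s)=as+r(s)$, where $a=\Pr[|g_1|\le T]$ is the first Hermite coefficient of $\phi_T$. The function $r$ has only Hermite terms of degree at least $3$, and

$$
E[r(g_1)^2]\le E[(g_1-\phi_T(g_1))^2]\le e^{-T^2/2}.
$$

For $i\ne j$, it follows that $E[\phi_T(g_i)\phi_T(g_j)]$ differs from $a^2Y_{ij}$ by at most $e^{-T^2/2}Y_{ij}^2$. Consequently

$$
T^2Z\ \ge\ a^2\langle A,Y\rangle-e^{-T^2/2}\sum_{i,j}|A_{ij}|Y_{ij}^2 . \tag{2}
$$

We bound the last sum using a random matching. Since $Y^2\preceq bY$, we have $\sum_jY_{ij}^2\le b$ for each $i$. Select each pair $\{i,j\}$ independently with probability $Y_{ij}^2/(4b)$, and keep it if no other selected pair meets it. It is kept with probability at least $Y_{ij}^2/(8b)$.

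Independently for each kept pair, choose uniformly among the two signings with $A_{ij}x_ix_j=|A_{ij}|$ (taking $x_i=x_j$ if $A_{ij}=0$). Set all other coordinates to zero. The expected objective value shows that

$$
\sum_{i,j}|A_{ij}|Y_{ij}^2\le8bZ.
$$

Now take $T^2=2\ln(8b)$, so that $a^2>0.9$. Then (2) gives $\langle A,Y\rangle\le(2\ln(8b)+1)Z/0.9\le3\ln(8b)Z$. □

**PROOF OF LEMMA 3.4.** The density is that of $N(0,C)$ multiplied by an even log-concave function. By the theorem of Prékopa [1973], marginals of log-concave functions are log-concave. Hence, for $u\ne0$, the density of $u\cdot g$ is that of $N(0,u^{\top}Cu)$ multiplied by an even log-concave function of one variable.

This factor is nonincreasing in the absolute value of its argument. So the reweighting cannot increase the expectation of a nondecreasing function of $|u\cdot g|$. In particular,

$$
\Sigma\preceq C,\qquad D:=\operatorname{diag}\bigl(\Pr[|g_i|>T]\bigr)\preceq pI .
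$$

Integration by parts gives $E[(C^{-1}g+\lambda h)f(g)]=E[\nabla f(g)]$ for Lipschitz $f$. Put $J=E[gh^{\top}]$. Taking $f$ to be each coordinate of $g$, and then each coordinate of $h$, we get

$$
C^{-1}\Sigma+\lambda J^{\top}=I,\qquad C^{-1}J+\lambda H=D.
$$

Eliminating $J$,

$$
C-\Sigma=\lambda\,C(D-\lambda H)C .
$$

The left side is positive semidefinite and $C$ is invertible, so $\lambda H\preceq D\preceq pI$. Since $H\succeq0$, the same identity gives $C-\Sigma\preceq\lambda pC^2\preceq\lambda pBC$. □

## 4. Quality of the Relaxations

We now show that the leading term in Theorem 3.1 is correct.

**THEOREM 4.1.** *For every $\epsilon>0$ there is $B_0$ such that, whenever $t\ge1$ and $n/t\ge B_0$, some nonzero symmetric $n\times n$ matrix $A$ with zero diagonal satisfies*

$$
Z_t(A)\ge(1-\epsilon)\ln(n/t)\,Z(A).
$$

### 4.1. Two Tools

The first lemma provides few sign vectors, one of which correlates well with any given spread-out vector. Its proof uses hashing into buckets, as in constructions for halfspaces [Rabani and Shpilka 2010; Meka and Zuckerman 2013]. The second lemma turns linear tests into an instance of $(Q)$. Its device for removing the diagonal is from Arora et al. [2005].

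**LEMMA 4.1.1.** *For every $\zeta>0$ there is $c\ge1$ with the following property. For every integer $R\ge2$ and every $T\ge c$, there is a nonempty family $\mathcal A\subseteq\{-1,1\}^R$ with*

$$
|\mathcal A|\le R^{c}\,e^{(1+\zeta)T^2/2}
$$

*such that every $u\in\mathbb R^R$ satisfies*

$$
\max_{a\in\mathcal A}a\cdot u\ge T\|u\|_2\qquad\text{or}\qquad\|u\|_2^4\le cT^2\|u\|_4^4. \tag{3}
$$

*For fixed $\zeta$ and integer $T$, the family can be listed in time polynomial in the bound on its size.*

**LEMMA 4.1.2.** *Let $\Phi$ be a positive semidefinite quadratic form on $\mathbb R^d$ of trace at most $1$. For $v\in[m]$ and $i\in[K]$, let $\ell_{v,i}$ be a linear form whose coefficient vector has length at most $1$. Suppose that $0<\gamma<1$ and*

$$
\Phi(y)\le\gamma\operatorname*{avg}_v\max_i\ell_{v,i}(y)^2+\beta\qquad\text{for all } y\in[-1,1]^d. \tag{4}
$$

*Define*

$$
F(y,z)=\Phi(y)-\operatorname*{avg}_v\sum_i\bigl(\ell_{v,i}(y)-z_{v,i}\bigr)^2 .
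$$

*(a) We have $F\le\gamma/(1-\gamma)+\beta$ on $[-1,1]^{d+mK}$.*

*(b) For each integer $M\ge1$, one can form a symmetric matrix $A$ with zero diagonal and order $M(d+mK)$ such that*

$$
Z(A)\le\frac{\gamma}{1-\gamma}+\beta+\frac{2K}{M}.
$$

*Moreover, $Z(A)\ge F(y,z)$ for all sign vectors $(y,z)$, and $Z_t(A)\ge\tilde E[F]$ for every functional of level $t$ in $(y,z)$.*

**PROOF OF LEMMA 4.1.1.** Fix $\xi\in(0,1/10)$, small in terms of $\zeta$. For $\tau\ge2$, put $p=\frac12\Pr[N(0,1)>\tau]$ and $L=\lceil1/(\xi p)\rceil$. Choose $\tau$ so large that $\ln(2L)\le(1+\xi)\tau^2/2$.

There are constants $k$ and $\kappa>0$ such that

$$
\Pr[s\cdot w>\tau\|w\|_2]\ge p \tag{5}
$$

whenever $w\ne0$, $\|w\|_4^4\le\kappa\|w\|_2^4$, and $s$ is a vector of $k$-wise independent uniform signs. Otherwise there would be counterexamples with $k\to\infty$ and $\kappa\to0$. Every moment of $s\cdot w/\|w\|_2$ would then tend to the corresponding Gaussian moment. The distributions would tend to $N(0,1)$, a contradiction.

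Let $b$ be the least prime that is at least $T^2/((1-3\xi)\tau)^2$. For large $T$ it exceeds this number by a factor of at most $1+\xi$. In particular, $b\le T^2$. Make two independent random choices:

* a map $[R]\to[b]$ with pairwise independent uniform values, whose fibers we call buckets;
* pairwise independent vectors $s^1,\dots,s^L$, each consisting of $k$-wise independent uniform signs.

The standard constructions over finite fields use a total of $b^2R^{O(1)}$ sample points. For each sample point, put into $\mathcal A$ all vectors that agree on each bucket with one of $\pm s^1,\dots,\pm s^L$. Then

$$
|\mathcal A|\le b^2R^{O(1)}(2L)^b\le T^4R^{O(1)}\exp\Bigl(\frac{(1+\xi)^2}{(1-3\xi)^2}\cdot\frac{T^2}{2}\Bigr).
$$

This is within the claimed bound when $\xi$ is small and $c$ is large.

Let $u$ be a unit vector that violates the second alternative in (3), so that $\|u\|_4^4<1/(cb)$. Let $w$ be its restriction to a given bucket. The mean of $\|w\|_2^2$ is $1/b$. Its variance, and the mean of $\|w\|_4^4$, are both at most $1/(cb^2)$. For large $c$, the inequalities of Chebyshev and Markov show that, with probability at least $1-\xi$,

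$$
\|w\|_2^2\ge\frac{1-\xi}{b}\qquad\text{and}\qquad\|w\|_4^4\le\frac{\kappa}{4b^2}\le\kappa\|w\|_2^4 .
$$

Given such a $w$, (5) and Chebyshev's inequality show that some $s^l$ has $s^l\cdot w>\tau\|w\|_2$, except with probability at most $1/(Lp)\le\xi$.

Thus, at some sample point, at least $(1-2\xi)b$ buckets can each be made to contribute at least $\tau\sqrt{(1-\xi)/b}$. A choice of sign makes every other bucket contribute a nonnegative amount. The resulting $a\in\mathcal A$ has $a\cdot u\ge(1-3\xi)\tau\sqrt b\ge T$. □

**PROOF OF LEMMA 4.1.2.** Put $r_v=\bigl(\sum_i(\ell_{v,i}(y)-z_{v,i})^2\bigr)^{1/2}$. On the cube, $\max_i|\ell_{v,i}(y)|\le1+r_v$. Hence

$$
F\le\beta+\operatorname*{avg}_v\bigl(\gamma(1+r_v)^2-r_v^2\bigr)\le\beta+\frac{\gamma}{1-\gamma},
$$

which proves (a).

For (b), replace each variable of $F$ by the average of $M$ new variables, and delete the diagonal of the resulting matrix. On sign vectors the deleted terms sum to the constant $\operatorname{tr}(F)/M$, and $-2K\le\operatorname{tr}(F)\le0$. This gives the upper bound. The lower bounds follow by giving each new variable the value of the variable it replaces. □

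### 4.2. The Instance

The remaining ingredient is a random system of constraints that is far from satisfiable but appears satisfiable to the hierarchy. The functional is the one of Grigoriev [2001] and Schoenebeck [2008], used for linear codes by Tulsiani [2009] and Chan [2016]. We include the proof because we need polynomial dependence on the length of the code.

Let $R=2^r$, $q=4000R^6t$, and $d=m=Rq$. There are $d$ variables $y_{j,i}$, indexed by $j\in\mathbb F_2^r$ and $i\in[q]$, and there are $m$ *cells*. For each cell $v$ and each $j$, choose an index $i(v,j)\in[q]$ and a sign $\sigma_{v,j}$. Define the linear map $f_v:\mathbb R^d\to\mathbb R^R$ by

$$
f_v(y)_\rho=\frac1R\sum_{j}(-1)^{j\cdot\rho}\,\sigma_{v,j}\,y_{j,i(v,j)}\qquad(\rho\in\mathbb F_2^r).
$$

By Parseval's identity,

$$
\|f_v(y)\|_2^2=\operatorname*{avg}_j\,y_{j,i(v,j)}^2. \tag{6}
$$

A sign vector $y$ *satisfies* $v$ if the function $j\mapsto\sigma_{v,j}y_{j,i(v,j)}$ equals $\pm(-1)^{j\cdot\rho}$ for some $\rho$. In that case $f_v(y)$ is a standard basis vector or the negative of one.

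**LEMMA 4.2.1.** *For every sufficiently large $R=2^r$ and every $t\ge1$, the indices and signs can be chosen so that:*

*(a) $\operatorname{avg}_v\|f_v(y)\|_\infty\le R^{-1/3}$ for all $y\in[-1,1]^d$;*

*(b) there is a functional of level $Rt$ whose distribution on the variables of each cell is supported on assignments satisfying that cell.*

**PROOF OF THEOREM 4.1.** Fix a small $\zeta>0$, on which implied constants may depend. Define $T$ by $(1+2\zeta)T^2=\ln(n/t)$. Let $R$ be a power of two between $T^{15}$ and $2T^{15}$. Take $\mathcal A$ from Lemma 4.1.1 and the cells from Lemma 4.2.1, and set

$$
\Phi(y)=\operatorname*{avg}_v\|f_v(y)\|_2^2,\qquad\ell_{v,a}(y)=a\cdot f_v(y)\quad(a\in\mathcal A),\qquad K=|\mathcal A|.
$$

The form $\Phi$ is diagonal with trace $1$, and each $\ell_{v,a}$ has a coefficient vector of length $1$.

Let $y\in[-1,1]^d$ and $u=f_v(y)$, so that $\|u\|_2\le1$ by (6). Since $\|u\|_4^4\le\|u\|_\infty^2\|u\|_2^2$, the second alternative in (3) implies $\|u\|_2^2\le cT^2\|u\|_\infty$. In either case, therefore,

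$$
\|u\|_2^2\le T^{-2}\max_a(a\cdot u)^2+cT^2\|u\|_\infty .
$$

By Lemma 4.2.1(a), condition (4) holds with $\gamma=T^{-2}$ and $\beta=cT^{-3}$. So the form $F$ of Lemma 4.1.2 satisfies

$$
F\le T^{-2}+O(T^{-3})\quad\text{on the cube.} \tag{7}
$$

Now substitute $z_{v,a}=\operatorname{sgn}\ell_{v,a}(y)$, with $\operatorname{sgn}0=1$, in the functional of Lemma 4.2.1(b). Each $z_{v,a}$ depends on $R$ variables, so we obtain a functional of level $t$ in $(y,z)$. On assignments satisfying $v$ we have $\ell_{v,a}(y)=z_{v,a}$. Also $\Phi=1$ on sign vectors, by (6). Hence

$$
\tilde E[F]=1. \tag{8}
$$

Apply Lemma 4.1.2(b) with $M=\lceil2KT^3\rceil$. It gives $Z_t(A)\ge1$ and $Z(A)\le T^{-2}+O(T^{-3})$. For large $T$, the order of $A$ is

$$
Mm(1+K)\le t\,T^{O(1)}e^{(1+\zeta)T^2}\le t\,e^{(1+2\zeta)T^2}=n.
$$

Pad $A$ with zeros to order $n$. The ratio is at least $(1-O(1/T))\ln(n/t)/(1+2\zeta)$, which proves the theorem. □

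**PROOF OF LEMMA 4.2.1.** Choose all indices and signs independently and uniformly.

For (a), convexity lets us restrict attention to sign vectors $y$. Fix $y$, and fix a signed coordinate of each $f_v$. The average of these coordinates is an average of $mR$ independent uniform signs. By Hoeffding's inequality it exceeds $R^{-1/3}$ with probability at most $\exp(-mR^{1/3}/2)$. There are $2^d(2R)^m=(4R)^m$ choices in all. So (a) fails with probability less than $1/3$ when $R$ is large.

For (b), we first prove an expansion property. Given $s$ cells, expose their $Rs$ variables in turn, and call an occurrence a *repeat* if its variable has already appeared. Each occurrence is a repeat with conditional probability at most $s/q$. For $s\le4Rt$, the probability that some $s$ cells have at least $3s/2$ repeats is therefore at most

$$
\binom ms\binom{Rs}{\lceil3s/2\rceil}\Bigl(\frac sq\Bigr)^{\lceil3s/2\rceil}\le\Bigl(\frac{eRq}{s}\Bigr)^s\Bigl(\frac{2Rs}{q}\Bigr)^{3s/2}\le\Bigl(\frac{60R^5s}{q}\Bigr)^{s/2}\le4^{-s}.
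$$

These probabilities sum to at most $1/3$. Fix a choice for which none of these events occurs and (a) holds.

Call $J\subseteq\mathbb F_2^r$ a *check* if $|J|$ is even and the elements of $J$ sum to zero. The checks form the dual of the code of affine functions. Thus $y$ satisfies $v$ exactly when $\prod_{j\in J}\sigma_{v,j}y_{j,i(v,j)}=1$ for every check $J$. A nonempty check has at least four elements.

A *derivation* $\mathbf J=(J_v)$ assigns a check to each cell. We attach three quantities to it:

* its size $|\mathbf J|$, the number of nonempty checks;
* its boundary $\partial\mathbf J$, the set of variables occurring an odd number of times in its checks;
* its sign $\sigma(\mathbf J)=\prod_v\prod_{j\in J_v}\sigma_{v,j}$.

Derivations add by symmetric difference. Boundaries then add, and signs multiply.

Consider a derivation of size $s\le4Rt$. A variable lying in $k\ge2$ of its $s$ cells accounts for $k-1$ repeats, and for at most $2(k-1)$ occurrences in checks. So at least $4s-3s$ occurrences remain uncancelled. That is,

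$$
|\mathbf J|\le4Rt\quad\Longrightarrow\quad|\partial\mathbf J|\ge|\mathbf J|. \tag{9}
$$

For a set $S$ of at most $2Rt$ variables, let $y_S$ be their product. Define $\tilde E[y_S]=\sigma(\mathbf J)$ if $S=\partial\mathbf J$ for a derivation with $|\mathbf J|\le2Rt$, and $\tilde E[y_S]=0$ otherwise. Such a derivation is unique, by (9) applied to the sum of two candidates. In particular, $\tilde E[1]=1$.

For sets of size at most $Rt$, write $S\sim S'$ if $\tilde E[y_Sy_{S'}]\ne0$. Suppose $S\sim S'$ and $S'\sim S''$. The sum of the two derivations has size at most $4Rt$ and boundary $S\triangle S''$. By (9), its size is in fact at most $2Rt$. Hence $S\sim S''$, and the signs multiply.

The matrix $(\tilde E[y_Sy_{S'}])$ is therefore block diagonal, and each block is the outer product of a sign vector with itself. So $\tilde E$ is a functional of level $Rt$. Every signed check of a single cell has expectation $1$, which gives the support condition in (b). □

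## 5. Generalizations

### 5.1. MAX CUT with Nonnegative Weights

In this section, the values of cuts and of relaxations are fractions of the total weight.

**THEOREM 5.1.1.** *For every $\epsilon>0$ there is $\eta_0>0$ such that the following holds for all $0<\eta<\eta_0$ and all $t\ge1$. There is a graph with nonnegative weights and at most $t/\eta^4$ vertices whose relaxation of level $t$ has value at least $\frac12+\eta$, and whose maximum cut is at most*

$$
\frac12+(1+\epsilon)\frac{\eta}{2\ln(1/\eta)}.
$$

The constant is best possible already at level $1$ [O'Donnell and Wu 2008]. This can also be read off from (2), in which $\sum|A_{ij}|=\frac12$ for a cut problem, by taking $T^2=2\ln(1/\eta)+2\ln\ln(1/\eta)$.

**PROOF.** Fix a small $\zeta>0$, and define $T$ by $(1+2\zeta)T^2=2\ln(1/\eta)$. Construct $F$ from $T$ and $t$ as in the proof of Theorem 4.1, so that (7) and (8) hold. Regard $F$ as a symmetric matrix in variables $x=(y,z)$.

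Each $\ell_{v,a}$ has at most $R$ nonzero coefficients. For small $\eta$, it follows that

$$
\sum_{i,j}|F_{ij}|\le1+K(\sqrt R+1)^2\le\frac1{4\eta}.
$$

We can therefore choose numbers $\Delta_i\ge\sum_j|F_{ij}|$ such that

$$
W:=\sum_{i,j}|F_{ij}|+\sum_i\Delta_i=\frac1{2\eta}.
$$

For each variable $i$ and each sign $\sigma$, create a class of $M=\lceil\eta^{-2}\rceil$ vertices. Give each ordered pair of vertices from classes $(i,\sigma)$ and $(j,\tau)$ the weight

$$
\frac{|F_{ij}|-\sigma\tau F_{ij}+1_{i=j}\Delta_i}{4M^2}\ \ge0 .
$$

These weights are symmetric and total $W$, including loops.

Given a cut, let $u_{i,\sigma}$ be its average sign on class $(i,\sigma)$. Put $o_i=(u_{i,+}-u_{i,-})/2$ and $s_i=(u_{i,+}+u_{i,-})/2$. The weight of the cut, divided by $W$, is

$$
\frac12+\eta\Bigl(o^{\top}Fo-\sum_{i,j}|F_{ij}|s_is_j-\sum_i\Delta_is_i^2\Bigr). \tag{10}
$$

The form subtracted here is positive semidefinite, by diagonal dominance. By (7), expression (10) is at most $\frac12+\eta(T^{-2}+O(T^{-3}))$.

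On the other hand, assign $\sigma x_i$ to every vertex of class $(i,\sigma)$. Then $o=x$ and $s=0$, so (8) gives a functional of level $t$ with value $\frac12+\eta$.

The loops carry at most a $1/M$ fraction of the weight. Deleting them does not decrease either value, and it increases the maximum cut by $O(\eta^2)$. The number of vertices is $2Mm(1+K)$, which is at most $t/\eta^4$ for small $\eta$. □

### 5.2. Arbitrary Polynomial-Time Algorithms

An algorithm *estimates $Z(A)$ within a factor $\rho$* if it returns a number between $Z(A)$ and $\rho Z(A)$. By Theorem 3.1, solving $(P_1)$ achieves $\rho=(1+o(1))\ln n$.

**THEOREM 5.2.1.** *Fix $\epsilon>0$. Suppose that a deterministic polynomial-time algorithm estimates $Z(A)$ within a factor $(1-\epsilon)\ln n$ for all rational instances of $(Q)$ with $n$ sufficiently large. Then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

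We use the PCP theorem [Arora and Safra 1998; Arora et al. 1998] in the following form. For some $c_0>0$, it is NP-hard to distinguish satisfiable formulas with three distinct variables per clause from those in which every assignment violates at least a $c_0$ fraction of the clauses.

Let $\mathcal L$ be a subspace of arrays $f=(f_v)_{v\in V}$ with $f_v\in\mathbb R^R$. Call $\mathcal L$ *$\delta$-spread* if

$$
\operatorname*{avg}_v\|f_v\|_4^4\le\delta\operatorname*{avg}_v\|f_v\|_2^4\qquad\text{for all } f\in\mathcal L .
$$

Subspaces that distinguish sparse from spread-out arrays appear in Guruswami et al. [2016] and Briët et al. [2017]. Bhattiprolu et al. [2019] amplify gaps for matrix norms by tensor powers. The particular inequality above is convenient because it follows directly from the PCP theorem and multiplies without loss.

Given a formula, let $V$ be its set of clauses. Index the coordinates of $f_v\in\mathbb R^8$ by the assignments $b\in\{-1,1\}^3$ to the variables of $v$. Let $\mathcal L$ consist of the arrays for which each $f_v$ vanishes on the falsifying assignment, and for which there are reals $s$ and $\mu_i$ with

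$$
\sum_bf_v(b)=s,\qquad\sum_bb_if_v(b)=\mu_i
$$

for every clause $v$ and every variable $i$ of $v$.

**LEMMA 5.2.2.** *There is an absolute constant $c_1>0$ with the following property. If the formula is satisfiable, then $\mathcal L$ contains an array in which every $f_v$ is a standard basis vector. If every assignment violates at least a $c_0$ fraction of the clauses, then $\mathcal L$ is $(1-c_1)$-spread.*

**LEMMA 5.2.3.** *If $\mathcal L_1$ is $\delta_1$-spread and $\mathcal L_2$ is $\delta_2$-spread, then $\mathcal L_1\otimes\mathcal L_2$, with index set $V_1\times V_2$, is $\delta_1\delta_2$-spread.*

**PROOF OF THEOREM 5.2.1.** Let the formula have $N$ clauses, with $N$ large. Fix a small $\zeta>0$ and take $c$ from Lemma 4.1.1. For a constant $C$ to be chosen, put

$$
T=\bigl\lceil(C\ln N\ln\ln N)^{1/2}\bigr\rceil,\qquad k=\bigl\lceil c_1^{-1}\ln(cT^3)\bigr\rceil,\qquad R=8^k .
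$$

For large $N$ we have $k\le(2/c_1)\ln\ln N$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L^{\otimes k}$. Let $U$ be the symmetric Walsh–Hadamard matrix of order $R$, so that $U^2=RI$. For an array $y=(y_v)_{v\in V^k}$ with $d=(8N)^k$ entries, put

$$
f(y)=\Pi\bigl((Uy_v/R)_{v}\bigr),\qquad\Phi(y)=\operatorname*{avg}_v\|f(y)_v\|_2^2 .
$$

Take $\mathcal A$ from Lemma 4.1.1. We apply Lemma 4.1.2 with $m=1$, using the $K=N^k|\mathcal A|$ linear forms $a\cdot f(y)_v$ and $M=2KT^3$. The map $y\mapsto f(y)$ has norm at most $R^{-1/2}$. Hence $\operatorname{tr}\Phi\le1$, and every form has a coefficient vector of length at most $1$. The construction of $A$, and the lower bound $Z(A)\ge F(y,z)$, do not depend on condition (4).

Suppose first that the formula is satisfiable. The $k$th tensor power of the array in Lemma 5.2.2 is an array $f\in\mathcal L^{\otimes k}$ of standard basis vectors. Put $y_v=Uf_v$. Then $y$ is a sign vector, $f(y)=f$, and every linear form has value $\pm1$. Taking these values for $z$ gives $Z(A)\ge F(y,z)=1$.

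Suppose instead that every assignment violates a $c_0$ fraction of the clauses. By Lemmas 5.2.2 and 5.2.3, $\mathcal L^{\otimes k}$ is $(cT^3)^{-1}$-spread. Fix $y$, and write $f=f(y)$ and $\theta=\max_{v,a}|a\cdot f_v|$. By (3),

$$
\operatorname*{avg}_v\|f_v\|_2^4\le\frac{\theta^4}{T^4}+cT^2\operatorname*{avg}_v\|f_v\|_4^4\le\frac{\theta^4}{T^4}+\frac1T\operatorname*{avg}_v\|f_v\|_2^4 .
$$

By Cauchy–Schwarz, (4) now holds with $\gamma=T^{-2}(1-1/T)^{-1/2}$ and $\beta=0$. Hence $Z(A)\le T^{-2}+O(T^{-3})$.

It remains to count variables. If $C$ is large in terms of $\zeta$ and $c_1$, then $N^kR^c\le e^{\zeta T^2/2}$ for large $N$. Both $d$ and $K$ are then at most $e^{(1+2\zeta)T^2/2}$, and

$$
n=M(d+K)\le e^{(1+3\zeta)T^2}=N^{O(\log\log N)} .
$$

The matrix $A$ is rational and can be computed in time $N^{O(\log\log N)}$. The ratio between the two cases is at least $(1-O(1/T))(\ln n)/(1+3\zeta)$. For small $\zeta$ and large $N$ this exceeds $(1-\epsilon)\ln n$, so the assumed algorithm distinguishes them. □

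**PROOF OF LEMMA 5.2.2.** For a satisfying assignment $x$, let $f_v$ be the indicator of its restriction to $v$. This array lies in $\mathcal L$, with $s=1$ and $\mu_i=x_i$.

For the second assertion, let $f\in\mathcal L$. Call $v$ *peaked* if there is $b(v)$ with

$$
\sum_{b\ne b(v)}|f_v(b)|<\tfrac12|f_v(b(v))| .
$$

The unit vectors without this property form a compact set that contains no signed basis vector. So there is an absolute constant $c_2>0$ such that $\|f_v\|_4^4\le(1-c_2)\|f_v\|_2^4$ whenever $v$ is not peaked.

If $v$ is peaked, then $b(v)$ satisfies $v$, and its term determines the signs of $s$ and of each $\mu_i$ with $i$ in $v$. Thus $b(v)_i=\operatorname{sgn}(s\mu_i)$. The single assignment $x_i=\operatorname{sgn}(s\mu_i)$ therefore satisfies every peaked clause. It follows that at least a $c_0$ fraction of the clauses are not peaked.

Every clause has $\|f_v\|_2\ge|s|/3$, and every peaked clause has $\|f_v\|_2\le3|s|$. So the contribution of the peaked clauses to $\operatorname{avg}_v\|f_v\|_2^4$ is at most $3^8/c_0$ times that of the others. The lemma follows with $c_1=c_0c_2/(c_0+3^8)$. □

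**PROOF OF LEMMA 5.2.3.** Write the entries of $f\in\mathcal L_1\otimes\mathcal L_2$ as $f(v,a,w,b)$, where $(v,a)$ indexes the first factor and $(w,b)$ the second. Each slice with $(v,a)$ fixed lies in $\mathcal L_2$. Therefore

$$
\operatorname*{avg}_{v,w}\sum_{a,b}f^4\le\delta_2\operatorname*{avg}_{v,w}\sum_a\Bigl(\sum_bf^2\Bigr)^2. \tag{11}
$$

Fix $w$, and let the $g_b$ be independent standard Gaussians. The array $h(v,a)=\sum_bg_bf(v,a,w,b)$ lies in $\mathcal L_1$, and $E[h(v,a)^4]=3(\sum_bf^2)^2$. By the triangle inequality in $L^2$,

$$
E\Bigl[\Bigl(\sum_ah(v,a)^2\Bigr)^2\Bigr]\le3\Bigl(\sum_{a,b}f^2\Bigr)^2.
$$

Apply the inequality for $\mathcal L_1$ to $h$ and take expectations. The factors $3$ cancel, leaving

$$
\operatorname*{avg}_v\sum_a\Bigl(\sum_bf^2\Bigr)^2\le\delta_1\operatorname*{avg}_v\Bigl(\sum_{a,b}f^2\Bigr)^2 .
$$

Average over $w$ and combine with (11). □

## 6. Concluding Remarks

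For the gain with signed weights, the value of additional constraints is now known to first order. At level $t$, the Sherali–Adams hierarchy loses a factor of order $n/t$, and the Lasserre hierarchy loses its natural logarithm.

The main question left open concerns the ratio $.878$. Theorem 5.1.1 is sharp only as the relaxation value tends to $\frac12$, whereas the worst case for that ratio occurs near $.844$. Our instances achieve their gap by using penalty terms of large total weight, and this forces the value toward $\frac12$. We do not know whether level $n^{1-\delta}$ improves on the constant of Goemans and Williamson for some $\delta>0$.

A second question is whether Theorem 5.2.1 holds assuming only $\mathrm P\ne\mathrm{NP}$. The tensor power is the only obstacle. It would suffice to construct, in polynomial time, a subspace with the first property in Lemma 5.2.2 that is $(\log N)^{-2}$-spread for unsatisfiable formulas.
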